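# A NON IMPROVING ALGORITHM FOR TRANSPORTATION PROBLEMS STARTED NEAR THE OPTIMAL BASIS

Claude

*Autonomous unpublished manuscript*

Abstract. – *An algorithm for the $m\times n$ Transportation Problem (TP) is described that starts from any spanning tree, whether or not it is primal or dual feasible. Suppose that the supplies and demands are integers with total $D$, that the optimal solution is unique and nondegenerate, and that at most $k$ arcs of the starting tree lie outside the optimal tree. After $O(mn)$ preprocessing operations, the optimal tree is found in $(k\log D)^{O(1)}$ further operations. The bound does not depend on the costs, and $k$ need not be known. For a general linear program with a unique nondegenerate optimum, an expected $O(k^2\log N)$ rows and columns of the starting tableau suffice, where $N$ is the number of variables. In that case the computation is exponential in $k$.*

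Keywords: Transportation problem, initial basis, reoptimization, exterior point algorithms, row generation.

Résumé. – *Nous décrivons un algorithme pour le problème de transport qui part d'un arbre couvrant quelconque. Supposons que les offres et les demandes soient entières, de total $D$, que l'optimum soit unique et non dégénéré, et que l'arbre initial diffère de l'arbre optimal par $k$ arcs au plus. Après un prétraitement en $O(mn)$ opérations, l'optimum est obtenu en $(k\log D)^{O(1)}$ opérations.*

Mots clés : Problème de transport, base initiale, réoptimisation, algorithmes de point extérieur, génération de contraintes.

## 1. INTRODUCTION

Paparrizos [11] gave a simplex type algorithm for the Transportation Problem (TP) whose initial solution may be both primal and dual infeasible. It needs at most $\min\{m,n\}D$ iterations, whatever the costs, where $D$ is the total demand. It starts from the empty forest or from a forest built by a specific heuristic, and the last section of [11] stresses how much efficiency depends on the start.

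Doubly infeasible bases arise naturally. When both costs and supplies are revised, the old optimal tree may lose both kinds of feasibility although nearly all its arcs remain correct. This raises the following question. If only $k$ arcs of a tree are wrong, can they be corrected with an amount of work governed by $k$ rather than by the size of the problem? For nondegenerate linear programs a short sequence of admissible pivots exists, *see* [7], but its construction uses the optimal basis. The difficulty is that one wrong arc can make many flows and many reduced costs negative.

In this paper the question is answered affirmatively for TPs with integer supplies and demands and a unique nondegenerate optimal solution. After $O(mn)$ preprocessing operations, our algorithm finds the optimal tree in $O(k\log(m+n))$ stages and $(k\log D)^{O(1)}$ operations. The preprocessing can be reused. If $h$ data are changed and the new problem satisfies the same assumptions, it is solved in $(hk\log D)^{O(1)}$ operations. For real supplies and demands, a variant takes $O(mn)+(k\log(m+n))^{O(k)}$ operations, which is linear for every fixed $k$.

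We know of no earlier bound of this kind for the TP. The bounds of Orlin's strongly polynomial algorithm [9] and of the almost linear and near linear flow algorithms [2, 14] take no account of a starting basis. They exceed $mn$, and the last two depend on the size of the costs. Warm start bounds such as those of [5] depend on the numerical error of the initial dual variables, which can be arbitrarily large when $k=1$. Xu and Ding [13] perform a reoptimizing simplex iteration in $O(m+n)$ expected time, but leave the number of iterations as a parameter.

We also show that a general linear program with a unique nondegenerate optimum can be solved by reading an expected $O(k^2\log N)$ rows and columns of the tableau. The closest result is that of Maiti, Boczar, Jamieson and Ratliff [8]. They solve $N\times N$ matrix games with equilibrium supports of size $k$ by reading $Nk^5(\log N)^{O(1)}$ entries, without assuming uniqueness.

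The outer loop of our algorithm follows an idea of Clarkson [3]: a solution cheaper than the optimum must violate one of the few constraints that determine the optimum. In Clarkson's setting the small dimension keeps the set of violated constraints small. Here the dimension is large, and optimal solutions of relaxed problems can use many new arcs. The main step is to compute, in polynomial time, a relaxed solution with few new arcs that costs no more than the best one with $k$ new arcs. The resulting solutions are exterior points, and their costs are not required to be monotone.

Section 2 fixes the notation. Section 3 states the algorithm and Section 4 contains the proofs. Degeneracy and the limits of the results are discussed in Section 5.

## 2. PRELIMINARIES

We consider the problem

$$\text{(TP)}\qquad \min\sum_{i,j}c_{ij}x_{ij},\qquad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x\ge0,$$

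with $m\ge2$ row nodes $i$ and $n\ge2$ column nodes $j$. Arc $(i,j)$ is directed from $i$ to $j$. Unless otherwise stated, the costs are rational, and the $a_i$ and $b_j$ are positive integers with common sum $D$. Put

$$N=m+n\le 2D,\qquad \lambda=\lceil\log_2N\rceil,\qquad U=2D.$$

Work is measured in elementary operations, *i.e.*, arithmetic operations, comparisons and memory accesses.

DEFINITION 1: (TP) is *regular* if it has a unique optimal solution $x^*$ and $x^*$ has $N-1$ positive entries. The corresponding arcs form the *optimal tree* $T^*$.

Throughout, $T$ is the given spanning tree, $x^0$ is its basic solution and $w$ is its vector of reduced costs. No sign condition is imposed on $x^0$ or $w$. For a regular problem, $L=T\setminus T^*$ is the set of *wrong arcs*. Clearly $|T^*\setminus T|=|L|$.

A vector is *balanced* if it satisfies the equations of (TP). For balanced $x$ we have $cx=cx^0+wx$, so $wx$ can serve as the objective function.

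Root $T$ at any node. Number the nodes $1,\dots,N$ in preorder, always visiting first a child with the largest subtree. This is the heavy path order, *see* [12]. Give each arc $e\in T$ the number of its end farther from the root, and let $S_e$ be the node set of the subtree rooted at that end. Each $S_e$ is an interval.

Put $\sigma_e=1$ if $e$ is *upward* (directed towards the root) and $\sigma_e=-1$ if it is *downward*. Flow conservation on $S_e$ shows that $x$ is balanced exactly when, for all $e\in T$,

$$x_e=x_e^0+\sigma_ez_e,\qquad z_e=\sum_{(i,j)\notin T}x_{ij}\big([j\in S_e]-[i\in S_e]\big).\tag{1}$$

Here $[\cdot]$ is 1 if the condition holds and 0 otherwise. We call the sequence $z=(z_2,\dots,z_N)$ the *shift* of $x$.

The algorithm examines $w$ and $x^0$ only through two kinds of queries. They correspond to the choices of the entering and the leaving arc in [11].

- A *pricing query* specifies two intervals of nodes. It returns an arc outside $T$ of least reduced cost from the first interval to the second, if there is one.
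- A *ratio query* specifies an interval of tree arcs and a direction, upward or downward. It returns an arc of that interval and direction with least $x_e^0$, if there is one.

DEFINITION 2: Let the arcs of $T$ be partitioned into intervals, called *blocks*. The *guards* are the arcs returned by the two ratio queries on each block, and $R$ is the set of guards. The ends of the intervals $S_e$, $e\in R$, cut the nodes into at most $2|R|+1$ *elementary intervals*. The *links* are the arcs returned by the pricing queries on all ordered pairs of elementary intervals, equal or not, and $A$ is the set of links.

For $y\in\mathbb R^A$, let $X(y)$ be the balanced vector that equals $y$ on $A$ and vanishes outside $T\cup A$. The *core* of the partition is the problem

$$\min wy,\qquad 0\le y\le U,\qquad X_e(y)\ge0\quad(e\in R).\tag{2}$$

Contracting $T\setminus R$ shows that (2) is a minimum cost flow problem with $|R|+1$ nodes and arc set $R\cup A$, possibly with loops. Its supplies are integers determined by the $x^0_e$, $e\in R$. The nesting of the intervals $S_e$, $e\in R$, determines the contracted network. Hence the core can be formed without scanning $T$.

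All minimum cost flow problems below are solved by the strongly polynomial network simplex algorithm of Orlin [10]. It returns integer flows when supplies and capacities are integers.

We also use the following theorem of Frank and Tardos [6]. *Given $w\in\mathbb Q^d$ and a positive integer $H$, a number of operations polynomial in $d$ and $\log H$ suffices to find $\tilde w\in\mathbb Z^d$ such that $\|\tilde w\|_\infty\le2^{4d^3}H^{d(d+2)}$, and $\tilde wv$ has the same sign as $wv$ for every integer $v$ with $\|v\|_1<H$.*

## 3. ALGORITHM DESCRIPTION

The algorithm keeps a guess $\kappa$ for the number of wrong arcs, and a partition into blocks. A *stage* begins at each execution of Step 2. The optimal solution of the core serves as the stopping test. The blocks are refined according to a different solution of the core, which has few positive links.

STEP 0. (*Initialization*). Compute $x^0$, $w$, the numbering and the tables of Lemma 2 below. Set $\kappa=1$.

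STEP 1. (*New guess*). Make all arcs of $T$ a single block and set $t=0$.

STEP 2. (*Optimality test*). Form the core and find an integer optimal solution $y$. If $X(y)\ge0$, STOP.

STEP 3. (*Sparse solution*). If $t=\kappa\lambda$, double $\kappa$ and go to Step 1. Otherwise call SPARSE. If it fails, double $\kappa$ and go to Step 1. If it succeeds, let $y$ be its output.

STEP 4. (*Refinement*). Split every block on which the shift of $X(y)$ is not constant into two intervals whose sizes differ by at most one. Increase $t$ by one and go to Step 2.

Procedure SPARSE uses an auxiliary procedure, which we describe first.

**Procedure EXTEND.** The input is a minimum cost flow problem with integer supplies and integer or infinite capacities. Arcs of infinite capacity have cost zero. Each arc is either *ordinary* or *optional*. Optional arcs have capacity at most $U$, and some feasible flow uses ordinary arcs only.

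(*a*) Find an integer optimal flow $f$ on the ordinary arcs.

(*b*) For every $\delta\in\{1,2,4,\dots\}$ with $\delta\le U$ and all nodes $u,v$, compute the least cost $d_\delta(u,v)$ of sending $\delta$ units from $u$ to $v$ in the residual network of $f$ on the ordinary arcs. It is $+\infty$ if this is impossible, and zero if $u=v$.

(*c*) A *ring* consists of such a $\delta$ and a cyclic sequence $g_1,\dots,g_q$, $1\le q\le\kappa$, of optional arcs of capacity at least $\delta$. Repetitions are allowed. With $g_{q+1}=g_1$, its *value* is

$$\sum_{r=1}^q\big(\delta\,\mathrm{cost}(g_r)+d_\delta(\mathrm{head}\,g_r,\ \mathrm{tail}\,g_{r+1})\big).$$

Find a ring of least value. For each $\delta$ this is a shortest closed walk problem with at most $\kappa$ steps, which is solved by dynamic programming.

(*d*) Return an integer optimal flow on the ordinary arcs together with the arcs of this ring. If no ring has finite value, return $f$.

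**Procedure SPARSE.** Let $\psi$ be the concave piecewise linear function with breakpoints $\psi(2^r-1)=r$, $r=0,1,\dots$. Put

$$\ell=\lceil\log_2(U+1)\rceil,\qquad B=5\kappa^4\ell^2,$$

$$\Psi(y)=\sum_{g\in A}\psi(y_g),\qquad \Phi_\theta(y)=wy+\theta\Psi(y).$$

Logarithmic penalties, and weights like those in (*b*) below, are familiar from sparse approximation, *see* [1].

(*a*) Within this procedure, replace the link costs $w$ by the integer Frank–Tardos vector for $H=|A|U+1$. Start with the solution $y$ of Step 2 and with $\theta=1+U\sum_{g\in A}|w_g|$.

(*b*) In the network of the core, make the guards ordinary. Replace each link $g$ by an optional copy with capacity $U-y_g$ and cost $w_g$ and, if $y_g>0$, an ordinary copy with capacity $y_g$ and cost $w_g+\theta/y_g$. Call EXTEND, and let $y'_g$ be the total flow on the copies of $g$.

(*c*) If $\Phi_\theta(y')\le\Phi_\theta(y)-\theta$, replace $y$ by $y'$ and go to (*b*). Otherwise the current *phase* ends. If $\theta>1/B$, halve $\theta$ and begin a new phase at (*b*). If $\theta\le1/B$, go to (*d*). Go to (*d*) also as soon as a phase other than the first has made $2B$ replacements.

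(*d*) Among all values taken by $y$ that satisfy $\Psi(y)\le3B$, return a cheapest one. If there is none, fail.

## 4. ALGORITHM CORRECTNESS AND COMPLEXITY

Our main result is the following.

THEOREM 1: *Let (TP) be regular, with integer supplies and demands, and let $T$ be any spanning tree with at most $k$ wrong arcs, $k\ge1$. Step 0 takes $O(mn)$ operations. Without knowing $k$, the algorithm then finds $T^*\setminus T$ and $T\setminus T^*$ in at most $4k(\lambda+1)$ stages and $O((k\log D)^C)$ operations, where $C$ is an absolute constant.*

We begin with the cost of a query and the structure of a shift.

LEMMA 2: *After $O(mn)$ operations, every pricing or ratio query can be answered in $O(\lambda^2)$ operations.*

*Proof:* The vectors $x^0$ and $w$ and the numbering take $O(mn)$ operations. Build a balanced binary tree of intervals on the row nodes, taken in their order, and another on the column nodes. For every pair consisting of one interval from each, store a best arc outside $T$. There are fewer than $4mn$ pairs, and each pair other than a single arc is computed from two smaller ones.

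Prefix counts convert an interval of nodes into an interval of rows or of columns, which is a union of $O(\lambda)$ stored intervals. This answers pricing queries. One binary tree of intervals for each direction answers ratio queries. □

LEMMA 3: *Let $x$ be balanced, with $s$ nonzero entries outside $T$.*

*(a) Its shift changes value at most $4s(\lambda+1)$ times. Its constant pieces can be listed in a number of operations polynomial in $s$ and $\lambda$.*

*(b) If $x\ge0$ on the guards and its shift is constant on a block, then $x\ge0$ on that block.*

*Proof:* For a node $v$, the arcs $e$ with $v\in S_e$ form the path from the root to $v$. Along this path the numbers are consecutive, except when the path enters a child that is not visited first. Each such move at least halves the size of the subtree. Hence the path consists of at most $\lambda+1$ intervals. They can be listed in $O(\lambda)$ operations if Step 0 stores, for each node, the top of its chain of first children. By (1), the shift is a linear combination of the indicators of $2s$ such paths. This proves (*a*).

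By (1), on a block with constant shift each arc carries at least as much flow as the guard of the same direction. This proves (*b*). □

The next two lemmas relate cheap solutions of the core to the wrong arcs. In both, (TP) is regular.

LEMMA 4: *(a) Let $x$ be balanced and nonnegative outside $T$, with $wx\le wx^*$. Then $x=x^*$, or $x_e<0$ for some $e\in L$.*

*(b) For each $e\in L$ there is an integer balanced vector $x$ with $wx<wx^*$ that vanishes outside $T^*\cup\{e\}$, is nonnegative on $T^*$, and has total flow at most $U$ on $T^*$.*

*Proof:* Let $w^*$ be the reduced costs of $T^*$. Every balanced $x$ satisfies

$$wx-wx^*=\sum_{e\notin T^*}w^*_ex_e.\tag{3}$$

As $x^*$ is positive on $T^*$, any arc outside $T^*$ can enter with a positive flow. Uniqueness of the optimum therefore gives $w_e^*>0$ for all $e\notin T^*$.

If the vector in (*a*) is nonnegative on $L$, it is nonnegative outside $T^*$. By (3) it vanishes there, so it equals $x^*$.

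For (*b*), let $\tau\le D$ be the least positive entry of $x^*$. Send $\tau$ units around the cycle of $T^*\cup\{e\}$, against the direction of $e$. The flows on $T^*$ remain nonnegative and sum to $D+\tau$. By (3), the cost falls by $\tau w_e^*$. □

LEMMA 5: *The core is feasible and its optimal value is at most $wx^*$. Moreover:*

*(a) If $L\subseteq R$, every optimal solution $y$ of the core has $X(y)=x^*$.*

*(b) If $L\not\subseteq R$, the core has an integer solution $y$ with at most $|L|$ positive links and $wy<wx^*$.*

*Proof:* Let $x$ be balanced, nonnegative on $R$ and outside $T$, with total flow at most $U$ outside $T$. Move the flow of each arc outside $T$ to the link of the same pair of elementary intervals. The cost does not increase. By (1), the flows on the guards do not change, since no elementary interval is cut by a set $S_e$ with $e\in R$. We obtain a solution of the core, with no more positive links than $x$ has positive arcs outside $T$.

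Applied to $x^*$, this proves the first statement, and (*a*) then follows from Lemma 4(*a*). Applied to the vector of Lemma 4(*b*) for an arc $e\in L\setminus R$, it proves (*b*). □

We now analyse the two procedures. Regularity is not needed for this.

LEMMA 6: *In the input of EXTEND, let $F_0$ be the least cost of a flow using no optional arc, and $F_\kappa$ the least cost of a flow using at most $\kappa$ optional arcs. EXTEND returns an integer flow that uses at most $\kappa$ optional arcs and costs at most*

$$F_0-\frac{F_0-F_\kappa}{2\kappa^3}.$$

*Its work is polynomial in $\kappa$, $\log U$ and the numbers of nodes and arcs.*

*Proof:* Only the bound on the cost needs proof. Put $\Delta=F_0-F_\kappa$. The returned flow costs at most $F_0$, so we may assume $\Delta>0$.

Let $f^\circ$ be an integer flow of cost $F_\kappa$ that uses a set $K$ of at most $\kappa$ optional arcs. Decompose $f^\circ-f$ conformally into simple cycles, each carrying one unit. By the optimality of $f$, the cycles that avoid $K$ have nonnegative cost. Discard them. The remaining cycles have total cost at most $-\Delta$.

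On each remaining cycle, every arc $g\in K$ is followed by a path of ordinary residual arcs, possibly empty, and then by an arc $g'\in K$, possibly $g$ itself. Let $n_{gg'}$ be the number of occurrences of the pair $(g,g')$, and let $f_{gg'}$ be the sum of the corresponding paths. Then $f_{gg'}$ sends $n_{gg'}$ units from the head of $g$ to the tail of $g'$. It respects the residual capacities because the decomposition is conformal.

If $n_{gg'}>0$, give the pair $(g,g')$ the length

$$\mathrm{cost}(g)+\mathrm{cost}(f_{gg'})/n_{gg'}.$$

The numbers $n_{gg'}$ form an integer circulation of total length at most $-\Delta$ in a digraph with node set $K$ and at most $\kappa^2$ arcs. This circulation is a sum of at most $\kappa^2$ simple cycles with positive integer multiplicities. Hence one of these cycles, with length $\rho$ and multiplicity $\nu$, satisfies $\nu\rho\le-\Delta/\kappa^2$.

Let $\delta$ be the power of two with $\nu/2<\delta\le\nu$. For each pair $(g,g')$ on this cycle we have $\delta\le n_{gg'}\le f_g^\circ\le U$. Thus $g$ has capacity at least $\delta$, and $(\delta/n_{gg'})f_{gg'}$ is a feasible way of sending $\delta$ units from the head of $g$ to the tail of $g'$. The cycle therefore gives a ring of value at most $\delta\rho\le-\Delta/(2\kappa^2)$.

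Consider now the ring chosen by EXTEND, whose value is no larger. Each of its $q\le\kappa$ terms describes a flow that respects all residual capacities, and the sum of these flows is a circulation. The sum divided by $\kappa$ respects the residual capacities as well. Adding it to $f$ gives a flow of cost at most $F_0-\Delta/(2\kappa^3)$ on the arcs allowed in (*d*). The integer optimal flow on those arcs costs no more. □

LEMMA 7: *The work of SPARSE is polynomial in $|R|$, $|A|$, $\kappa$ and $\log U$. Any output is a solution of the core with at most $3B$ positive links. If the core has an integer solution $y^\circ$ with at most $\kappa$ positive links, then SPARSE does not fail, and its output costs at most $wy^\circ$.*

*Proof:* Every value of $y$ is an integer solution of the core. Hence the Frank–Tardos replacement preserves all cost comparisons among these vectors and $y^\circ$, and we may assume that $w$ is the replaced vector. Let $p(y)$ be the number of positive links of $y$. Then

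$$p(y)\le\Psi(y)\le\ell\,p(y),$$

which proves the bound on the number of positive links.

The number of phases is polynomial, by the bound on the replaced costs. In the first phase, the costs of any two solutions differ by less than $\theta$, so there are at most $|A|\ell+1$ replacements. Every later phase makes at most $2B$. With Lemma 6, this proves the bound on the work.

Now let $y^\circ$ be as stated and put $V=wy^\circ$. Consider one execution of (*b*). The solution $y$ is a flow on the ordinary arcs, so

$$F_0\le wy+\theta p(y).$$

We can represent $y^\circ$ by putting $\min\{y_g,y_g^\circ\}$ on the ordinary copy of $g$ and the rest on its optional copy. Hence $F_\kappa\le V+\theta\kappa$.

Let $u_g$ be the flow returned by EXTEND on the ordinary copy of $g$. The bound of Lemma 6 is increasing in both $F_0$ and $F_\kappa$, so

$$wy'+\theta\sum_{y_g>0}\frac{u_g}{y_g}\le wy+\theta p(y)-\frac{wy-V+\theta(p(y)-\kappa)}{2\kappa^3}.\tag{4}$$

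If $2^{r-1}\le y_g\le2^r-1$, all slopes of $\psi$ on $[0,y_g]$ are at least $2^{1-r}\ge1/y_g$. Thus $\psi(u_g)\le\psi(y_g)-1+u_g/y_g$. At most $\kappa$ optional copies are used, and each adds at most $\ell$ to $\Psi$. Therefore

$$\Psi(y')\le\Psi(y)-p(y)+\sum_{y_g>0}\frac{u_g}{y_g}+\kappa\ell\le\Psi(y)+\kappa\ell.\tag{5}$$

Combining (4) with the first inequality of (5), we get

$$\Phi_\theta(y')\le\Phi_\theta(y)+\theta\kappa\ell-\frac{wy-V+\theta(p(y)-\kappa)}{2\kappa^3}.$$

When the test in (*c*) fails, we have $\Phi_\theta(y')>\Phi_\theta(y)-\theta$, and hence

$$wy-V+\theta p(y)<\theta\big(2\kappa^3(\kappa\ell+1)+\kappa\big)\le5\kappa^4\ell\,\theta.\tag{6}$$

If in addition $wy>V$, multiplying (6) by $\ell$ gives

$$0<wy-V\le\Phi_\theta(y)-V<B\theta.\tag{7}$$

Assume, for a contradiction, the following statement:

(∗) Every value of $y$ with $\Psi(y)\le3B$ has $wy>V$.

In the first phase $wy-V>-\theta$. At its end, (6) gives $p(y)\le5\kappa^4\ell$, so $\Psi(y)\le B$. By (∗) we have $wy>V$, and (7) holds.

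Suppose that (7) holds at the end of one phase, and let $\theta$ be the parameter of the next. This next phase starts with $wy>V$ and $\Phi_\theta(y)-V<2B\theta$. The second inequality persists, because $\Phi_\theta$ decreases. Whenever $wy>V$, it implies $\Psi(y)<2B$. By (5), the next value of $y$ then has $\Psi\le3B$, and by (∗) it again costs more than $V$.

Thus $wy>V$ throughout the phase. Each replacement lowers the positive quantity $\Phi_\theta(y)-V$ by at least $\theta$, so fewer than $2B$ replacements occur. The phase therefore ends with a failed test, and (7) holds again.

By induction, (7) holds for some $\theta\le1/B$. Then $0<wy-V<1$, which is impossible for an integer. Hence (∗) is false, and (*d*) returns a solution of cost at most $V$. □

*Proof of Theorem 1:* If the algorithm stops, $X(y)$ is feasible, and by Lemma 5 it costs at most $wx^*$. Hence $X(y)=x^*$.

Suppose that $\kappa\ge k$, and consider a stage that does not stop. By Lemma 5(*a*), $L\not\subseteq R$. By Lemmas 5(*b*) and 7, a call of SPARSE returns a solution $y$ with $wy<wx^*$. By Lemma 4(*a*), $X(y)$ is negative on some wrong arc. By Lemma 3(*b*), the shift is not constant on the block of this arc, so Step 4 splits that block.

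The block of a given arc is a singleton after at most $\lambda$ splits, and the arc of a singleton block is a guard. Hence $t<k\lambda\le\kappa\lambda$ as long as $L\not\subseteq R$. It follows that $\kappa$ is not doubled again and that the algorithm stops.

The last guess is therefore less than $2k$, and the sum of all guesses is less than $4k$. A guess $\kappa$ takes at most $\kappa\lambda+1$ stages. This gives the stated number of stages.

For any guess, Lemmas 3(*a*) and 7 show that a stage creates at most $12B(\lambda+1)$ new blocks. Since $\lambda$ and $\ell$ are $O(\log D)$, at all times

$$|R|=O(\kappa B\lambda^2)=O(k^5\log^4D),\qquad |A|\le(2|R|+1)^2.$$

By Lemmas 2, 3 and 7, forming and solving the core, calling SPARSE and refining the blocks take a number of operations polynomial in $k$ and $\log D$. The same holds for the test $X(y)\ge0$, which needs two ratio queries on each constant piece of the shift.

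At the end, $T^*\setminus T$ consists of the positive links, and $T\setminus T^*$ consists of the tree arcs with zero flow. The latter are found by ratio queries on the constant pieces, a piece being cut whenever such an arc is found in it. This happens at most $k$ times. □

Step 0 need not be repeated when the data change.

COROLLARY 8: *Let Step 0 have been performed for a TP and a tree $T$. Change $h\ge1$ of the costs, supplies and demands. Suppose that the new problem is regular, has integer supplies and demands with total $D$, and that $T$ has at most $k\ge1$ wrong arcs for it. Then the arcs to be exchanged are found in $O((hk\log D)^C)$ operations, for an absolute constant $C$.*

*Proof:* It suffices to answer the queries of the new problem from the old tables. Write $w_{ij}=c_{ij}-\pi_i+\pi_j$. Changing the cost of a tree arc $e$ adds a constant to $\pi$ on $S_e$. Cut the nodes at the ends of these intervals, and make both ends of every changed arc singleton intervals. There are $O(h)$ intervals, and on each pair of them the new and old reduced costs differ by a known constant. Thus a new pricing query takes $O(h^2)$ old ones.

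The number $\sigma_ex^0_e$ is the net supply of $S_e$. As in Lemma 3, its change is a step function of $e$ with $O(h\lambda)$ pieces. Thus a new ratio query takes $O(h\lambda)$ old ones. □

The dependence on $D$ can be removed at the price of an exponential dependence on $k$.

THEOREM 9: *A regular TP with real costs and positive real supplies and demands can be solved, from any tree with at most $k\ge1$ wrong arcs, in $O(mn)+(k\log N)^{O(k)}$ operations. Only $(k\log N)^{O(1)}$ queries are made.*

*Proof:* Lemmas 2 to 5 hold for real data if the word "integer" is omitted. Omit it in Step 2 as well. Replace SPARSE by solving the core on every set of at most $\kappa$ links and returning the cheapest solution found, if there is one.

The proof of Theorem 1 applies with $\kappa$ in place of $3B$. Hence $|R|=O(k^2\lambda^2)$ and $|A|=O(k^4\lambda^4)$, and each stage tries at most $(|A|+1)^{2k}$ sets. □

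We close this section with general linear programs. The tableau of any basis has the form

$$\min wy,\qquad \beta+My\ge0,\quad y\ge0.\tag{8}$$

Let $N$ now be the number of rows plus the number of columns of $M$. As in [8], we search over pairs formed by a set of rows and a set of columns.

THEOREM 10: *Suppose that (8) has a unique optimal solution, that this solution is nondegenerate, and that its basis differs from the given one in at most $k\ge1$ variables. A randomized algorithm that does not know $k$ finds it by reading $\beta$, $w$ and an expected $O(k^2\log N)$ rows and columns of $M$. Its expected work is $N^{O(k)}$.*

*Proof:* Let $y^*$ be the optimal solution, $V$ its cost, $K$ its support and $L$ its set of tight rows. Then $|K|=|L|\le k$, and the submatrix $M_{LK}$ is nonsingular. For a set $P$ of rows and a set $Q$ of columns, let $\varphi(P,Q)\in[-\infty,+\infty]$ be the value of (8) when only the rows in $P$ are imposed and $y$ vanishes outside $Q$.

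Identity (3) holds for (8), again with positive reduced costs. It shows that $\varphi(L,Q)\ge V$, with equality only if $K\subseteq Q$. Also $\varphi(P,K)\le V$, with equality only if $L\subseteq P$. Indeed, the slack of a row in $L\setminus P$ can be made slightly negative, as in Lemma 4(*b*). Consequently,

$$\varphi(L,Q)>\varphi(P,K)\quad\text{unless }L\subseteq P\text{ and }K\subseteq Q.\tag{9}$$

For $\kappa=1,2,4,\dots$, list all pairs $(P,Q)$ with $|P|,|Q|\le\kappa$, and repeat the following until the list is empty.

(*a*) Draw a pair $(P,Q)$ uniformly from the list. Read these rows and columns, and solve the corresponding subproblem.

(*b*) If optimal primal and dual solutions are obtained and, completed by zeros, they are feasible for (8) and its dual, stop.

(*c*) Otherwise keep only the pairs $(P',Q')$ with $\varphi(P',Q)>\varphi(P,Q')$.

Steps (*b*) and (*c*) use only entries already read, and a stop is correct by duality.

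A drawn pair does not keep itself. Of two distinct pairs, at most one is kept when the other is drawn. Hence each draw at least halves the expected length of the list. The initial length is at most $(N+1)^{2\kappa}$, so the expected number of draws is $O(\kappa\log N)$. Each draw reads at most $2\kappa$ rows and columns.

Let $\kappa\ge k$. By (9), the pair $(L,K)$ stays in the list until a pair with $L\subseteq P$ and $K\subseteq Q$ is drawn. By (3), the only optimal solution of that subproblem is $y^*$. Complementary slackness and the nonsingularity of $M_{LK}$ force its dual solution to be that of (8). Thus the algorithm stops with $\kappa<2k$.

Summing over the guesses gives the bound on the rows and columns read. The subproblems can be solved by enumerating bases, which gives the bound on the work. □

## 5. CONCLUDING REMARKS

Any TP with integer supplies and demands can be made regular by the usual perturbations. Replace $a_1$ by $Na_1+N-1$, every other $a_i$ by $Na_i-1$, and every $b_j$ by $Nb_j+1$. The feasible trees of the new problem are nondegenerate. They are the feasible strong trees of the old problem, rooted at the first row node, *see* [4, 11]. A sufficiently small generic change of the costs then makes the optimum unique.

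Theorem 1 applies to the perturbed problem and yields an optimal tree of the original one. In that case $k$ is the distance to the tree selected by the perturbation, which need not be the optimal tree nearest to $T$.

Lemma 7 does not assume that a solution with $\kappa$ links is optimal. Applied with $R=T$ and all other arcs as links, it gives a result for every TP with integer supplies and demands. If some feasible plan opens at most $\kappa$ routes outside a given tree, a plan at least as cheap as every such plan can be found in polynomial time, and it opens $O(\kappa^4\log^2D)$ routes outside the tree.

The exponent in Theorem 1 is large, and no claim of practical efficiency is made. The algorithm applies the network simplex method to small contracted networks; it is not a pivoting rule on the trees of the original problem. Two questions remain open. The first is whether a simple pivoting rule achieves a comparable bound. The second is whether Theorems 1 and 9 can be combined into the bound $O(mn)+(k\log N)^{O(1)}$.
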